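# A Short Proof of the Hellinger Error Bound for Sparse Plus Low-Rank Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yan, Ye and Shen (2015) gave an exponential bound on the Hellinger error of constrained likelihood estimation when a regression matrix is the sum of a sparse and a low-rank matrix. Their argument combines bracketing entropy, a count of sparsity patterns and the large deviation theorem of Wong and Shen. We prove the bound with none of these tools, using two elementary inequalities for the integral of the maximized likelihood. The first comes from exchanging observations between two samples, and the second from translation invariance. The proof gives explicit constants and covers both fixed and random designs. It also shows that the combinatorial term in the published rate can be deleted, and that the simplified rate holds without its side condition.

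**Keywords:** constrained likelihood, matrix decomposition, Shtarkov integral, symmetrization

## 1. Introduction

A large coefficient matrix can be estimated from a moderate sample when it is governed by few parameters. A useful example is a low-rank matrix altered in a few entries. Consider independent observations $y_i=(a_i,z_i)\in\mathbb R^p\times\mathbb R^k$ from the model

$$z_i=\Theta^Ta_i+\xi_i,\qquad \Theta=\Theta_1+\Theta_2,\qquad i=1,\dots,n, \tag{1}$$

where $\Theta_1$ is sparse, $\Theta_2$ has low rank, and the error $\xi_i$ is independent of $a_i$. The main result of Yan, Ye and Shen (2015), henceforth YYS, is a finite-sample Hellinger bound for this problem. It is displayed there as Theorem 6 and called Theorem 1 in the text.

The only proof we know of is the original one. It bounds the bracketing entropy for each support of $\Theta_1$ through a lemma of Ossiander (1987), sums over supports and estimates an entropy integral. It then applies a theorem of Wong and Shen (1995), which rests on truncation and chaining.

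A standard way to avoid chaining is to discretize once and apply Markov's inequality to square roots of likelihood ratios; see Barron and Cover (1991), Zhang (2006) and Brinda and Klusowski (2018). That route pays for all $\binom{pk}{s_1}$ supports of size $s_1$, so it does not give the published rate. YYS count supports among only $(p+k-r)r$ positions, where $r$ is the rank of the true matrix. They do not justify this restriction, and their parameter space allows all $pk$ positions. When $p=k$, $r=2$ and $s_1\asymp p$, the logarithms of the two counts differ by a factor of order $\log p$.

In this article, no supports are enumerated. We work with the integral of the maximized likelihood, introduced by Shtarkov (1987). The closest earlier work is that of Grünwald and Mehta (2019), who bound risk by the Shtarkov integral of a family tilted by the true density. Tilting destroys translation invariance, so we prove a bound in terms of the integral of the model itself. Awasthi et al. (2021) use the untilted integral to control the in-sample likelihood ratio. Mourtada (2023) studies its geometry in Gaussian location models, including its behavior under sums and dilations.

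Several ingredients are classical. Exchanging points with a second sample is due to Vapnik and Chervonenkis (1971). Averaging a fitted density with the true one appears in Birgé and Massart (1993) and van de Geer (1993), and splitting a Shtarkov integral over a finite cover appears in Opper and Haussler (1999). Inequality (12) below is a functional form of the concavity of parallel volume on the line (cf. Kneser, 1951). Capturing an unknown support by a random set is in the spirit of color-coding (Alon et al., 1995). No result from these papers is assumed.

Section 2 defines the estimator, Section 3 states the theorem, and Section 4 gives examples that clarify its hypotheses. The Appendix contains the complete proof.

## 2. The Method

### 2.1 Structure Decomposition

Write $\|\cdot\|_0$ for the number of nonzero entries of a matrix, $\|\cdot\|_{\max}$ for its largest absolute entry, $\|\cdot\|_\infty$ for its largest absolute row sum, and $r(\cdot)$ for its rank. Given integers $s_1\ge0$, $s_2\ge1$ and constants $l_1,l_2>0$, the parameter space of YYS is

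$$\Lambda=\{\Theta_1:\|\Theta_1\|_0\le s_1,\ \|\Theta_1\|_{\max}\le l_1\}+\Gamma,$$

$$\Gamma=\{\mathbf C\mathbf F:\ \mathbf C\in\mathbb R^{p\times s_2},\ \mathbf F\in\mathbb R^{s_2\times k},\ \|\mathbf C\|_\infty\le l_2,\ \|\mathbf F^T\|_\infty\le l_2\}.$$

The true matrix $\Theta^0$ belongs to $\Lambda$. As in their Lemma 10, $(s_1,s_2)=(s_1^0,s_2^0)$ are the sparsity and rank of the decomposition of $\Theta^0$ with the fewest effective degrees of freedom. From this choice we need only

$$s_2\le\min(p,k),\qquad s_1\le p+k-s_2, \tag{2}$$

and only for the simplified rate.

### 2.2 Estimation

Let the errors have a common Lebesgue density $f$. Let $\nu_i$ be the product of the law of $a_i$, which may be a point mass, with Lebesgue measure on $\mathbb R^k$. Then $y_i$ has $\nu_i$-density

$$g(\Theta,y)=f(z-\Theta^Ta),\qquad y=(a,z).$$

With $\nu=n^{-1}\sum_i\nu_i$, the Hellinger distance in the normalization of YYS is

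$$h(\Theta,\Theta')=\frac12\Big(\int\big(g^{1/2}(\Theta,y)-g^{1/2}(\Theta',y)\big)^2\,d\nu(y)\Big)^{1/2}.$$

The estimator $\hat\Theta$ is any measurable maximizer over $\Lambda$ of

$$L_\Theta(Y)=\prod_{i=1}^n g(\Theta,y_i),\qquad Y=(y_1,\dots,y_n).$$

For $N(0,\sigma^2I)$ errors, this is the constrained least squares method of YYS on $\Lambda$.

Thus $h$ is a distance per observation, and the criterion is the likelihood. YYS need both conventions in order to apply the theorem of Wong and Shen. Section 4.1 shows that the statement is false without them.

## 3. Theory

The only regularity condition is that of YYS.

**Assumption A:** There is $M>0$ such that, for all $\Theta\in\Lambda$ and $\delta>0$,

$$\int\sup_{\Theta'\in\Lambda:\ \|\Theta'-\Theta\|_{\max}\le\delta}\big(g^{1/2}(\Theta,y)-g^{1/2}(\Theta',y)\big)^2\,d\nu(y)\le M^2\delta^2 .$$

The constant $M$ may depend on $p,k,s_1,s_2,l_1,l_2$. We use the assumption only at $\Theta=0$.

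Put

$$D=(p+k)s_2+s_1,\qquad K=(l_1+2l_2^2)\max(M,l_2^{-2}),\qquad \operatorname{Log}t=\max(1,\log t).$$

The published rate is derived for small $\epsilon$, and its formula vanishes or is undefined when a logarithm in it is not positive. Writing $\operatorname{Log}$ makes it meaningful for all $n$ and $M$.

**Theorem 1** *Under Assumption A,*

$$E\exp\Big(\frac n3\,h^2(\hat\Theta,\Theta^0)\Big)\le\big\{220\,K\max(1,n/D)\big\}^{D}. \tag{3}$$

*Consequently, with $\epsilon_{n,p,k}=\frac{C_{p,k}}{\sqrt n}\sqrt{\operatorname{Log}\frac{\sqrt n}{C_{p,k}}}$,*

$$P\big(h(\hat\Theta,\Theta^0)\ge\epsilon\big)\le e^{-n\epsilon^2/6}\ \text{ for all }\epsilon\ge\epsilon_{n,p,k},\qquad Eh^2(\hat\Theta,\Theta^0)\le\tfrac12\epsilon_{n,p,k}^2, \tag{4}$$

*and so $h^2(\hat\Theta,\Theta^0)=O_p(\epsilon^2_{n,p,k})$. Here one may take either*

$$C_{p,k}=c_2\sqrt{\operatorname{Log}\big(2^9Mc_4(l_2^3+l_1)\big)}\sqrt{(p+k)s_2^0+s_1^0}+c_2\sqrt{s_1^0\log\frac{e\,(p+k-r(\Theta^0))\,r(\Theta^0)}{s_1^0}}, \tag{5}$$

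*where $c_4=10$ and the second term is zero if $s_1^0=0$, or*

$$C_{p,k}=c_3\sqrt{\operatorname{Log}M}\sqrt{(p+k-s_2^0)s_2^0}. \tag{6}$$

*The constants $c_2,c_3$ depend only on $l_1,l_2$, and $c_2=4$ suffices when $M\ge1$ and $l_2\ge1$. The conclusions remain true if the second term of (5) is deleted.*

Statements (4)–(6) are the theorem of YYS, with $e^{-n\epsilon^2/6}$ in place of their $5e^{-c_1n\epsilon^2}$. Their condition $\log r(\Theta^0)\le ds_2^0$ for (6) is not needed.

The requirement $s_2\ge1$ in the definition of $\Lambda$ enters the proof of (3) only to make Assumption A apply to rank-one matrices. Hence (3)–(5) also hold for a purely sparse truth and estimator, with $s_2^0=0<s_1^0$, as long as Assumption A is kept on a space with $s_2\ge1$.

## 4. Examples

Nothing in this section is used in the proof.

### 4.1 The Criterion and the Distance

Take $p=k=1$, $a_i=1$, $\Theta^0=1$, $(s_1,s_2)=(0,1)$ and $l_2^2=2$, so that $\Lambda=[-2,2]$.

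Suppose first that the errors have Student's $t_3$ distribution. Assumption A holds because $(\log f)'$ is bounded. The least squares estimate equals $2$ whenever $\xi_1\ge n$ and $\sum_{i\ge2}\xi_i\ge0$, an event with probability of order $n^{-3}$. An exponential bound for general errors must therefore concern the likelihood maximizer.

Suppose next that the errors are standard normal. The squared Hellinger distance between the fitted and true laws of the *whole sample* is $\frac12\{1-e^{-n(\hat\Theta-1)^2/8}\}$, which has a nondegenerate limit in distribution. A rate tending to zero must therefore concern the distance per observation.

### 4.2 The Cost of an Unknown Support

The cost of searching for the support is already contained in $\log M$. For example, take $N(0,\sigma^2I)$ errors. Step 3 in the proof of Lemma 3 shows that, for small $\delta$, Assumption A covers every shift of $z$ with maximum norm at most $\delta\|a\|_1$. Letting $\delta\downarrow0$ and using Fatou's lemma gives

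$$M^2\ge\frac{k^2}{2\pi\sigma^2}\cdot\frac1n\sum_iE\|a_i\|_1^2 .$$

So $M$ grows at least linearly in $k$ when the scales of the design and the noise are fixed.

## Appendix

Let $\mu=\nu_1\otimes\cdots\otimes\nu_n$. For a nonempty compact set $B\subset\mathbb R^{p\times k}$, define the Shtarkov integral of two samples,

$$V(B)=\iint\sup_{\Theta\in B}L_\Theta(Y)L_\Theta(Y')\,d\mu(Y)\,d\mu(Y').$$

We take $f$ to be Borel and all measures to be completed, so that these suprema are measurable. The theorem follows from a lower and an upper bound on $V(\Lambda)$.

**Lemma 2** $\;E\exp\big(nh^2(\hat\Theta,\Theta^0)/3\big)\le V(\Lambda)$.

**Lemma 3** *Let Assumption A hold, and let $N$ be a positive integer such that $\delta=(l_1+2l_2^2)/N\le l_2^2$. Then*

$$V(\Lambda)\le(2N+1)^D(1+M\delta)^{4n}.$$

**Proof of Lemma 2:** Write $L_0=L_{\Theta^0}$. Almost surely $L_{\hat\Theta}(Y)\ge L_0(Y)>0$. Define

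$$x_i=\frac{g(\hat\Theta,y_i)}{g(\Theta^0,y_i)},\qquad \rho_i=\int\sqrt{g(\hat\Theta,y)\,g(\Theta^0,y)}\,d\nu_i(y),$$

$$X=\prod_{i=1}^n\frac{1+x_i}2,\qquad R=\prod_{i=1}^n\frac{1+\rho_i^2}2 .$$

Since $0\le\rho_i\le1$, we have $R\le\exp\{-\sum_i(1-\rho_i)/2\}=\exp\{-nh^2(\hat\Theta,\Theta^0)\}$. Hölder's inequality gives

$$ER^{-1/3}\le(EX)^{1/3}\big(E(XR)^{-1/2}\big)^{2/3}.$$

It is therefore enough to prove

$$EX\le V(\Lambda)\qquad\text{and}\qquad E(XR)^{-1/2}\le V(\Lambda). \tag{7}$$

*First inequality.* The variable $X$ is the average of $\prod_{i\in I}x_i$ over all $I\subseteq\{1,\dots,n\}$. For each $I$,

$$E\prod_{i\in I}x_i\le\int\sup_{\Theta\in\Lambda}\prod_{i\in I}g(\Theta,y_i)\prod_{i\in I}d\nu_i(y_i)\le V(\Lambda).$$

The last step holds because moving the other $2n-|I|$ integrations inside the supremum can only decrease the integral defining $V(\Lambda)$.

*Second inequality.* Let $Y^I$ be the sample $Y$ with $y_i$ replaced by $y_i'$ for $i\in I$. With $0/0=0$, set

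$$w(Y)=\Big(\frac{L_0(Y)}{\sup_{\Lambda}L_\Theta(Y)}\Big)^{1/2},\qquad W=2^{-n}\sum_Iw(Y^I),\qquad T=\sup_{\Lambda}L_\Theta(Y)L_\Theta(Y').$$

Exchanging $y_i$ with $y_i'$ preserves $W$, $T$ and $\mu\otimes\mu$. The integral of $Tw(Y^I)/W$ is therefore the same for every $I$. Averaging over $I$ gives

$$\iint_{W>0}T\,\frac{w(Y)}W\,d\mu\,d\mu=\iint_{W>0}T\,d\mu\,d\mu\le V(\Lambda). \tag{8}$$

Now fix $Y$ with $L_0(Y)>0$, and hence fix $\hat\Theta=\hat\Theta(Y)$. Then $w(Y)=\prod_ix_i^{-1/2}>0$, so $W>0$. Let $E'$ denote expectation over $Y'$ drawn from the density $L_{\hat\Theta}$. Almost surely $L_{\hat\Theta}(Y^I)>0$ and $w(Y^I)\le\{L_0(Y^I)/L_{\hat\Theta}(Y^I)\}^{1/2}$. Thus

$$E'w(Y^I)\le\prod_{i\notin I}x_i^{-1/2}\prod_{i\in I}\rho_i=w(Y)\prod_{i\in I}\rho_i\sqrt{x_i}.$$

Average over $I$ and apply the Cauchy–Schwarz inequality to each factor:

$$\frac{E'W}{w(Y)}\le\prod_{i=1}^n\frac{1+\rho_i\sqrt{x_i}}2\le(XR)^{1/2}. \tag{9}$$

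Finally, $T\ge L_0(Y)L_{\hat\Theta}(Y')$. By (8), Jensen's inequality and (9),

$$V(\Lambda)\ge E\,E'\frac{w(Y)}W\ge E\,\frac{w(Y)}{E'W}\ge E(XR)^{-1/2}.$$

This proves (7). ■

**Proof of Lemma 3:** The set function $V$ is monotone and subadditive. It is also translation invariant: $V(B+\Delta)=V(B)$, by the substitutions $z_i\mapsto z_i+\Delta^Ta_i$ and $z_i'\mapsto z_i'+\Delta^Ta_i'$. Write $B_t=\{\Delta:\|\Delta\|_{\max}\le t\}$. The lemma follows by combining the three bounds

$$V(\Lambda)\le N^{s_1}V(\Gamma+B_{l_1/N}),\quad V(\Gamma+B_{l_1/N})\le(2N+1)^{(p+k)s_2}V(B_\delta),\quad V(B_\delta)\le(1+M\delta)^{4n}, \tag{10}$$

which we prove in turn.

*Step 1: the sparse component.* For $\eta\in[0,1]^{p\times k}$, let

$$Q(\eta)=\{\Delta:|\Delta_{jm}|\le l_1\eta_{jm}\text{ for all }j,m\}.$$

Take the $\eta_{jm}$ to be independent Bernoulli variables with mean $1/N$. Each $\Theta\in\Lambda$ lies in $\Gamma+Q(\eta)$ with probability at least $N^{-s_1}$, so

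$$L_\Theta(Y)L_\Theta(Y')\le N^{s_1}E_\eta\sup_{\Theta'\in\Gamma+Q(\eta)}L_{\Theta'}(Y)L_{\Theta'}(Y').$$

Taking the supremum over $\Theta\in\Lambda$ and integrating gives

$$V(\Lambda)\le N^{s_1}E_\eta V(\Gamma+Q(\eta)). \tag{11}$$

We claim that, for every nonempty compact $B$ and every matrix $H$,

$$\Big(1-\frac1N\Big)V(B)+\frac1N\,V\big(B+[-l_1,l_1]H\big)\le V\big(B+[-l_1/N,\,l_1/N]H\big). \tag{12}$$

Cut $[-l_1,l_1]$ into closed intervals $J_1,\dots,J_N$ of equal length, meeting at $t_1,\dots,t_{N-1}$. Every function $\varphi\ge0$ satisfies

$$\sum_{j=1}^{N-1}\varphi(t_j)+\sup_{[-l_1,l_1]}\varphi\le\sum_{j=1}^N\sup_{J_j}\varphi .$$

Indeed, choose an interval with the largest supremum, and match each $t_j$ with its adjacent interval on the side away from the chosen one. Apply this inequality to $\varphi(t)=\sup_{\Theta\in B+tH}L_\Theta(Y)L_\Theta(Y')$ and integrate. Translation invariance gives (12).

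Let $H$ have a one in position $(j,m)$ and zeros elsewhere, and condition on the other entries of $\eta$. Then (12) says that replacing $\eta_{jm}$ by its mean $1/N$ cannot decrease $E_\eta V(\Gamma+Q(\eta))$. Replacing the entries one at a time in (11) gives the first bound in (10).

*Step 2: the low-rank component.* Given $\mathbf C\mathbf F\in\Gamma$, round the entries of both factors toward zero to multiples of $l_2/N$. There are at most $(2N+1)^{(p+k)s_2}$ resulting pairs $(\mathbf C',\mathbf F')$, and

$$\|\mathbf C\mathbf F-\mathbf C'\mathbf F'\|_{\max}\le\|\mathbf C\|_\infty\|\mathbf F-\mathbf F'\|_{\max}+\|\mathbf C-\mathbf C'\|_{\max}\|\mathbf F'^T\|_\infty\le 2l_2^2/N .$$

The sets $\mathbf C'\mathbf F'+B_\delta$ therefore cover $\Gamma+B_{l_1/N}$. This gives the second bound.

*Step 3: a small cube.* The cube $B_\delta$ need not lie in $\Lambda$, but each of its members acts on a given design vector like a member of $\Lambda\cap B_\delta$. Indeed, for $\Delta\in B_\delta$ and $a\ne0$, put $u=\operatorname{sign}(a)$ and $v=\Delta^Ta/\|a\|_1$. Then $(uv^T)^Ta=\Delta^Ta$. The entries of $v$ are at most $\delta\le l_2^2$ in absolute value, so

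$$uv^T=(l_2u)(v/l_2)^T\in\Gamma\cap B_\delta\subseteq\Lambda\cap B_\delta .$$

For $a=0$, use the zero matrix. Hence, for every $y$,

$$\bar g(y):=\sup_{\Delta\in B_\delta}g(\Delta,y)=\sup_{\Delta\in\Lambda\cap B_\delta}g(\Delta,y).$$

Assumption A at $\Theta=0$ and the triangle inequality in $L_2(\nu)$ give $\int\bar g\,d\nu\le(1+M\delta)^2$. By the inequality of arithmetic and geometric means,

$$V(B_\delta)\le\prod_{i=1}^n\Big(\int\bar g\,d\nu_i\Big)^2\le\Big(\int\bar g\,d\nu\Big)^{2n}\le(1+M\delta)^{4n}.$$

This is the third bound. ■

**Proof of Theorem 1:** Let $t=\max(1,n/D)$ and $N=\lceil Kt\rceil$. Then $\delta\le l_2^2$ and $nM\delta\le D$. Since $K\ge2$, we also have $2N+1\le4Kt$. Lemma 3 gives

$$V(\Lambda)\le(4e^4Kt)^D\le(220Kt)^D,$$

and Lemma 2 gives (3).

We next show that (4) holds for any $C=C_{p,k}>0$ such that

$$C^2\ge16\,D\log(220K). \tag{13}$$

Put $\ell=\operatorname{Log}(\sqrt n/C)\ge1$ and $q=C^2/D$. By (13), $q\ge96$, so $\log q\le q/16$. Since $n/D=qn/C^2$, we have $\log t\le2\ell+\log q$. Therefore

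$$D\log(220Kt)\le\frac{C^2}{16}+\frac{C^2\ell}{48}+\frac{C^2}{16}\le\frac{C^2\ell}6=\frac{n\epsilon_{n,p,k}^2}6 .$$

Applying Markov's inequality to (3), for $\epsilon\ge\epsilon_{n,p,k}$,

$$P\big(h(\hat\Theta,\Theta^0)\ge\epsilon\big)\le\exp\Big(\frac{n\epsilon_{n,p,k}^2}6-\frac{n\epsilon^2}3\Big)\le e^{-n\epsilon^2/6}.$$

Applying Jensen's inequality to (3) gives $Eh^2(\hat\Theta,\Theta^0)\le\epsilon_{n,p,k}^2/2$.

It remains to check (13) for the stated choices. If $M,l_2\ge1$, then

$$220K\le440M(l_2^3+l_1)\le2^9Mc_4(l_2^3+l_1),$$

so the first term of (5) alone satisfies (13) with $c_2=4$. In general, $K$ is at most $\max(1,M)$ times a constant depending on $l_1,l_2$. Hence $\log(220K)$ is at most such a constant times $\operatorname{Log}(2^9Mc_4(l_2^3+l_1))$, and also at most such a constant times $\operatorname{Log}M$. This settles (5), with or without its second term. It settles (6) as well, because (2) and $s_2\ge1$ imply $D\le3(p+k-s_2)s_2$. ■

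## References

Alon, N., Yuster, R. and Zwick, U. (1995). Color-coding. *Journal of the ACM*, 42, 844–856.

Awasthi, P., Das, A., Sen, R. and Suresh, A. T. (2021). On the benefits of maximum likelihood estimation for regression and forecasting. arXiv:2106.10370.

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37, 1034–1054.

Birgé, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. *Probability Theory and Related Fields*, 97, 113–150.

Brinda, W. D. and Klusowski, J. M. (2018). Finite-sample risk bounds for maximum likelihood estimation with arbitrary penalties. *IEEE Transactions on Information Theory*, 64, 2727–2741.

Grünwald, P. D. and Mehta, N. A. (2019). A tight excess risk bound via a unified PAC-Bayesian–Rademacher–Shtarkov–MDL complexity. *Algorithmic Learning Theory*. arXiv:1710.07732.

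Kneser, M. (1951). Über den Rand von Parallelkörpern. *Mathematische Nachrichten*, 5, 241–251.

Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

Opper, M. and Haussler, D. (1999). Worst case prediction over sequences under log loss. In *The Mathematics of Information Coding, Extraction and Distribution*. Springer.

Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Annals of Probability*, 15, 897–919.

Shtarkov, Yu. M. (1987). Universal sequential coding of single messages. *Problems of Information Transmission*, 23, 175–186.

van de Geer, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Annals of Statistics*, 21, 14–44.

Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16, 264–280.

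Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 23, 339–362.

Yan, Q., Ye, J. and Shen, X. (2015). Simultaneous pursuit of sparseness and rank structures for matrix decomposition. *Journal of Machine Learning Research*, 16, 47–75.

Zhang, T. (2006). From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34, 2180–2210.
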